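# One-Round Distributed Sparse Estimation When the Penalty Is Chosen Afterwards

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary that is sent only once must serve models that were not known when it was computed. We determine how long such a summary has to be for least squares with $p$ covariates and condition number $\kappa$. After communication has ended, the master machine names any submodel or shrinkage penalty, such as a weighted Lasso, SCAD or MCP, whose solution has at most $s$ nonzero coefficients. It must estimate that solution as accurately as if the data were pooled. For $s=o(\log p)$, the necessary and sufficient number of bits per machine is

$$p\left(\frac{(\kappa+1)^2}{4\kappa}\right)^{(1+o(1))s}$$

up to logarithmic factors. For $s\gg\log p$ it is $p^{2-o(1)}$. The upper bound takes one round and uses ridge regressions with random complex penalties. The lower bound holds for Gaussian linear models and any number of rounds. In contrast, the whole sparse part of the Lasso path costs $p$ bits up to logarithmic factors, once each machine holds about $sp$ observations.

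## 1 Introduction

Data held at many sites are often analysed from summaries that each site releases once. The analyst then compares covariate sets, penalties and tuning parameters without returning to the sites. A summary should therefore be short, and it should not commit the analyst to a model.

Let $(x,y)\in\mathbb R^p\times\mathbb R$ be a random observation, with $\Sigma=\mathbb E[xx^{\mathrm T}]$ and $b=\mathbb E[xy]$. We do not assume a linear model. The target of penalized least squares with penalty $P$ is

$$\theta_P:=\arg\min_{\theta\in\mathbb R^p}\ \tfrac12\theta^{\mathrm T}\Sigma\theta-b^{\mathrm T}\theta+P(\theta).\tag{1.1}$$

If $P$ is zero on vectors supported in $S$ and infinite elsewhere, the target is the *submodel* coefficient $\theta^S$, which equals $\Sigma_{SS}^{-1}b_S$ on $S$. From $N$ pooled observations, all submodels with at most $s$ variables can be estimated simultaneously within $O(\sqrt{s\log p/N})$ (Kuchibhotla et al., 2023). We call this the *pooled rate*.

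Suppose now that a master machine and $m$ local machines each hold $n$ independent observations, so that $N=(m+1)n$. Sending the local Gram matrices attains the pooled rate, but takes order $p^2$ numbers per machine.

Bao and Xiong (2021) send only the local estimators and substitute the master's Hessian for the missing ones. The same $p$-vectors give both their regular estimator, CASE, and their Lasso estimator, Pen-CASE, because the penalty enters only at the master. Their guarantees concern the unpenalized minimizer $\theta^*$.

The substitution does not give the pooled rate for other targets. Take a standard Gaussian design, $\theta^*=e_2/2$ and $S=\{1\}$. Even with $\theta^*$ known exactly, the CASE quadratic estimates $\theta^S=0$ with error of order $n^{-1/2}$, however large $m$ is. This leaves two questions.

1. How long must a message be if the master is to choose the model or the penalty afterwards and still attain the pooled rate?
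2. Is it cheaper to postpone only the choice of the tuning parameter?

### 1.1 Related Work

One-round estimators of a fixed target include averaging (Zhang et al., 2013), the aggregated estimating equation (AEE) estimator (Lin and Xi, 2011), averaged debiased estimators (Lee et al., 2017; Battey et al., 2018) and the multi-resolution estimator of Salehkaleybar et al. (2021). Jordan et al. (2019) use the master's Hessian over several rounds.

Submodel coefficients are the usual targets of post-selection inference (Berk et al., 2013). To obtain them from summaries, one either transmits Gram matrices (for example, Alsulaimawi, 2026) or borrows a covariance matrix from a reference sample, as in genetic meta-analysis (Yang et al., 2012). The second approach has the error floor described above. We know of no earlier summary of subquadratic length that attains the pooled rate for all small submodels.

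Communication lower bounds for a fixed target appear in Braverman et al. (2016) and Barnes et al. (2020). The closest to ours is that of Arjevani and Shamir (2015). They prove that one-round minimization of worst-case quadratics needs $\Omega(p^2)$ bits, by letting one machine's linear term select a column of a matrix held by another. Here the data are identically distributed and there is a single linear term $b$ of bounded norm, so the column must be selected by the choice of submodel alone.

Several ingredients are borrowed. Viewing a penalized fit as a ridge fit underlies the local quadratic approximation of Fan and Li (2001). Covering a family of queries by an ellipsoid is the principle of factorization mechanisms (Edmonds et al., 2020). Random measurements that answer later local queries, at a cost exponential in their size, appear in Huang et al. (2020). Our information inequality combines arguments of Barnes et al. (2020) and Aras et al. (2019). To our knowledge, the complex ridge probes, the extremal designs and the resulting rates are new.

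### 1.2 Our Contributions

Let $K=(\kappa+1)^2/(4\kappa)$ be the Kantorovich constant of the design. Like Bao and Xiong, we work with $p<n$.

1. One round of $pK^s\,\mathrm{poly}(s,\log N)$ bits per machine attains the pooled rate simultaneously for all shrinkage penalties with $s$-sparse targets (Theorem 4.1).
2. The exponential growth is necessary, and the base $K$ is exact. Once $s\gg\log p$, no protocol improves on sending Gram matrices by a polynomial factor (Theorem 4.3 and Corollary 4.1).
3. If only the Lasso tuning parameter is chosen afterwards, the exponential factor disappears (Theorem 4.2).

### Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_{(2s)}=\max_{|S|\le 2s}\|v_S\|$. The order on symmetric matrices is $\preceq$, and logarithms are natural. Throughout, $p\ge4$, $1\le s\le p$, $n$ is even, $\kappa>1$ is fixed, and

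$$\sigma=\frac{\kappa+1}{2},\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad K=\frac1{1-\rho^2},\qquad L=\log(Np).$$

The positive constants $c$ and $C$ depend only on $\kappa$ and may change from line to line.

## 2 Distributed M-Estimator

The pooled mean $\widehat b$ of $xy$ costs one $p$-vector per machine, so the difficulty is $\Sigma$. The master does not need all of $\Sigma$ at the pooled accuracy. It needs only the products $\Sigma\theta_P$.

Each machine splits its sample in half. The *pilot* half gives sample moments $(\widetilde\Sigma_k,\widetilde b_k)$, and the other half gives the sample second moment matrix $\widehat\Sigma_k$. From the pilot half, local machine $k$ draws random vectors called *probes*. Let $\Pi_k$ be the orthogonal projector onto their span, and let $\Pi_0=I$ for the master. The master forms

$$V=\sum_{k=0}^m\Pi_k,\qquad \widehat\Sigma=\Big(\sum_{k=0}^m\widehat\Sigma_k\Pi_k\Big)V^{-1}.\tag{2.1}$$

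With no probes this is the master's Hessian, as in CASE. With $\Pi_k=I$ it is the averaged Hessian, as in AEE.

Given $P$, the master approximately solves the score equation. It takes an $s$-sparse $\widehat\theta_P$ that comes within $1/N$ of the infimum

$$\inf_{\|\theta\|_0\le s}\ \inf_{g\in\partial P(\theta)}\big\|\widehat\Sigma\theta-\widehat b+g\big\|_{(2s)}.\tag{2.2}$$

For a submodel, it simply solves $\widehat\Sigma_{SS}\theta_S=\widehat b_S$.

Each probe is, with probability one half, a uniformly chosen coordinate vector. Otherwise it is a *fitted probe* of one of the following two types.

**Example 2.1 (Ridge probe).** *Let $R=(s+\rho)/(\rho(s+1))$, which exceeds one. Draw $z_1,\dots,z_p$ independently and uniformly from the complex circle $|z|=R$. The probe is*

$$v=\operatorname{Re}\big[(\widetilde\Sigma_k+\Lambda)^{-1}\widetilde b_k\big],\qquad \Lambda=\sigma\operatorname{diag}(z_j^{-1}-1).$$

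**Example 2.2 (Lasso probe).** *Draw $\lambda\in[1/N,2\sqrt\kappa]$ with $\log\lambda$ uniform, and compute the pilot Lasso at $\lambda$. The probe is the pilot least squares refit on its support minus the Lasso fit.*

A fitted probe that is not well defined is set to zero.

## 3 Algorithmic Framework

**Algorithm 1: One-round estimation with the penalty chosen afterwards**

*Input:* the data, $\kappa$, $s$, an integer $r$ and the type of fitted probe.

*Local machine $k=1,\dots,m$:*

1. Draw $2r$ independent probes and compute an orthonormal basis $O_k$ of their span.
2. Send $O_k$, $\widehat\Sigma_kO_k$ and the mean of $xy$ over all $n$ local observations. Clip each entry to $[-2\kappa,2\kappa]$ and round it to a multiple of $(Np)^{-3}$.

*The master machine:*

3. Form $\widehat b$, and form $\widehat\Sigma$ by (2.1) with $\Pi_k=O_kO_k^{\mathrm T}$.
4. For any penalty $P$, return $\widehat\theta_P$ from (2.2).

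A message consists of at most $4r+1$ vectors of length $p$, hence at most $CprL$ bits.

A ridge probe can be computed by alternating a gradient step of size $1/\sigma$ with coordinatewise multiplication by $z$. Each iteration costs $O(np)$ operations and contracts by a factor $1-c/s$, by the proof of Lemma A.2. For a general penalty, step 4 may require a search over supports, and we make no claim about its running time.

## 4 Theoretical Results

We use the following conditions.

**(C1)** $I\preceq\Sigma\preceq\kappa I$ and $\mathbb Ey^2\le1$.

**(C2)** The sub-Gaussian norms satisfy $\|y\|_{\psi_2}\le2$ and $\|u^{\mathrm T}x\|_{\psi_2}\le2\sqrt\kappa\,\|u\|$ for all $u$.

**(C3)** The penalty $P:\mathbb R^p\to(-\infty,\infty]$ does not increase when one coordinate is multiplied by a number in $[0,1]$. Moreover, $P+\frac14\|\cdot\|^2$ is proper, closed and convex.

Condition (C1) implies $\|b\|\le\sqrt\kappa$, and it implies (C2) for centred Gaussian data. Under (C3) we set $\partial P(\theta)=\partial(P+\frac14\|\cdot\|^2)(\theta)-\theta/2$. This condition covers submodels, sign constraints, weighted and group Lasso, the elastic net, SCAD with shape parameter at least 3, and MCP with shape parameter at least 2.

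### 4.1 Upper Bounds

Define

$$\Gamma_s=\min\left\{K^s,\ \min_{j\ge0}\left[\binom{s+j}{j}+p\Big(\frac{1+\rho}2\Big)^{2j}\right]\right\}.$$

**Theorem 4.1.** *Assume (C1), (C2) and $n\ge Cs^2(p+L)$. Run Algorithm 1 with ridge probes and $r=\lceil(s^2\Gamma_s+L)L\rceil$. With probability at least $1-1/p$,*

$$\|\widehat\theta_P-\theta_P\|\le C_0\sqrt{\frac{s\log p}{N}}\tag{4.1}$$

*simultaneously for every $P$ that satisfies (C3) and has $\|\theta_P\|_0\le s$. Here $C_0$ depends only on $\kappa$. Each machine sends at most $Cp(s^2\Gamma_s+L)L^2$ bits.*

Since the bound is simultaneous, the penalty may be selected by looking at the messages. The number of machines enters the conditions only through $L$.

**Theorem 4.2.** *Assume (C1), (C2) and $n\ge C(p+sL)$. Run Algorithm 1 with Lasso probes and $r=\lceil(1+sp/n)L^3\rceil$. With probability at least $1-1/p$, (4.1) holds simultaneously for all penalties $P=\lambda\|\cdot\|_1$, $\lambda\ge0$, whose targets are $s$-sparse. Each machine sends at most $Cp(1+sp/n)L^4$ bits.*

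### 4.2 Lower Bounds

We now allow randomized protocols with any number of rounds. The local machines write at most $mB$ bits in total on a public board. The master keeps its own data and broadcasts for free. The submodel is revealed only after communication ends.

**Theorem 4.3.** *Let $n\ge p+\log m$. Suppose that, for every centred Gaussian law of $(x,y)$ satisfying (C1) and every fixed $S$ with $|S|\le s$, a protocol estimates $\theta^S$ within $\delta$ with probability at least $3/4$.*

1. *For all integers $d\ge2$ and $1\le h\le s-2$ with $d^h\le p/4$,*
$$\delta^2\ge\frac{c\,K_d^{\,h}}{h^2d^hn+NB/p},\qquad K_d:=K\Big(\frac{d-1}{d+\kappa}\Big)^2.\tag{4.2}$$
2. *For every integer $h\ge1$ with $2^h\le p/8$ and $4hp^{1/h}\le s$,*
$$\delta^2\ge\frac{c^h\,s}{n+NB/p^2}.\tag{4.3}$$

Taking $d=s$ and $h=s-2$ in (4.2) gives

$$\delta^2\ge\frac{cK^s}{N(1+B/p)}\qquad\text{whenever } s\ge3 \text{ and } s^s\le\min(m,p).$$

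If $s$ is a positive power of $p$, then $h$ in (4.3) can be taken constant. In that case, $p$ machines sending $O(p)$ bits each do not improve the order $s/n$ that the master attains alone for a fixed submodel.

Let $B^*$ be the least $B$ for which some protocol attains (4.1) for all penalties in Theorem 4.1, with probability at least $3/4$, under every law satisfying (C1) and (C2).

**Corollary 4.1.** *Fix $\varepsilon>0$. Let $p\to\infty$ with $s\ge3$, $n\ge p\log^3p$, $m\ge p^{\varepsilon}$ and $N\le p^{1/\varepsilon}$.*

1. *If $s=o(\log p)$, then $\log(B^*/p)=(1+o(1))\,s\log K+O(\log\log p)$.*
2. *If $s\asymp\log p$, then $p^{1+\beta}\le B^*\le p^{2-\beta}$ for some $\beta>0$ and all large $p$.*
3. *If $s/\log p\to\infty$, then $B^*=p^{2-o(1)}$.*

*The same conclusions hold if protocols are limited to one round, or if only submodels are required.*

These results concern the squared loss. We do not determine the exponent in the window $s\asymp\log p$, and we do not claim that the term $sp/n$ in Theorem 4.2 is necessary.

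## Appendix A: Proofs of the Upper Bounds

We use three standard facts (Vershynin, 2018, Sections 2.7, 2.8, 4.2 and 4.4).

- The $\psi_1$ norm of a product is at most the product of the $\psi_2$ norms.
- If the $\xi_i$ are independent and $\|\xi_i\|_{\psi_1}\le a_i$, then with probability at least $1-2e^{-t}$,
$$\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|\le C\Big(\sqrt{t\textstyle\sum_ia_i^2}+t\max_ia_i\Big).\tag{A.1}$$
- The unit sphere of a $q$-dimensional Euclidean space has a $1/4$-net of size at most $9^q$. The norm of a linear or bilinear form is at most twice its largest absolute value on such nets.

### A.1 Ridge Probes

**Lemma A.1.** *Let $H\succ0$ and let $P$ satisfy (C3). If $\theta$ minimizes $\frac12\theta^{\mathrm T}H\theta-f^{\mathrm T}\theta+P(\theta)$ and has support $S$, then $\theta_S=(H_{SS}+\Lambda)^{-1}f_S$ for a diagonal $\Lambda\succeq0$. In particular, $\|\theta\|\le\|f\|/\lambda_{\min}(H)$.*

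*Proof.* Shrinking a coordinate $i\in S$ does not increase $P$, so it cannot decrease the quadratic. Hence $\theta_i(f-H\theta)_i\ge0$. Take $\Lambda_{ii}=(f-H\theta)_i/\theta_i$. ∎

The next lemma is where $K^s$ arises.

**Lemma A.2.** *Suppose $\|\widetilde\Sigma-\Sigma\|\le\rho/(2(s+1))$ and $\|\widetilde b\|\le2\sqrt\kappa$. Then the ridge probe $v$ satisfies $\|v\|\le Cs$. If $|S|\le s$, $\Lambda\succeq0$ is diagonal, and $\widetilde\theta$ equals $(\widetilde\Sigma_{SS}+\Lambda)^{-1}\widetilde b_S$ on $S$ and zero elsewhere, then*

$$\widetilde\theta\widetilde\theta^{\mathrm T}\preceq C\,\Gamma_s\big(\mathbb E[vv^{\mathrm T}]+I/p\big).$$

*Proof.* Put $M=I-\widetilde\Sigma/\sigma$. We have $\|I-\Sigma/\sigma\|\le\rho$, $1/\sigma=1-\rho$ and $\rho R=1-\frac{1-\rho}{s+1}$. Therefore

$$\|M\|\le\frac{1+\rho}2,\qquad R\|M\|\le1-\frac{1-\rho}{2(s+1)}.$$

For $z\in\mathbb C^p$ and $Z=\operatorname{diag}(z)$, define

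$$G(z)=\sigma^{-1}\sum_{i\ge0}(ZM)^iZ\widetilde b=\sum_{\alpha\ne0}G_\alpha z^\alpha,\qquad G_\alpha\in\mathbb R^p,$$

where $\alpha$ runs over multi-indices. This function is holomorphic near the closed polydisc of radius $R$, and its norm on that polydisc is at most $Cs$.

The vector $G(z)$ is the unique solution of $\theta=Z(M\theta+\widetilde b/\sigma)$. It follows that $v=\operatorname{Re}G(z)$ for the random $z$ of Example 2.1. It also follows that $\widetilde\theta=G(\zeta)$, where $\zeta_i=\sigma/(\sigma+\Lambda_{ii})\in(0,1]$ on $S$ and $\zeta_i=0$ elsewhere.

Fix $u\in\mathbb R^p$. The monomials are orthogonal on the torus, and $\mathbb E[(u^{\mathrm T}G(z))^2]=0$ because $G(0)=0$. Thus

$$2\,\mathbb E(u^{\mathrm T}v)^2=\mathbb E|u^{\mathrm T}G(z)|^2=\sum_\alpha(u^{\mathrm T}G_\alpha)^2R^{2|\alpha|}.$$

Only multi-indices supported in $S$ contribute to $G(\zeta)$. By Cauchy–Schwarz,

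$$(u^{\mathrm T}\widetilde\theta)^2\le2\,\mathbb E(u^{\mathrm T}v)^2\sum_{\operatorname{supp}\alpha\subseteq S}R^{-2|\alpha|}\le2(1-R^{-2})^{-s}\,\mathbb E(u^{\mathrm T}v)^2.$$

Now $1-R^{-1}\ge(1-\rho)s/(s+1)$ and $1+R^{-1}\ge1+\rho$. So $(1-R^{-2})^{-s}\le eK^s$, which proves the bound with $K^s$.

For the other bound, split $G(\zeta)=g_1+g_2$ into its terms of degree at most $j$ and its remaining terms. At most $\binom{s+j}{j}$ monomials contribute to $g_1$, so the same argument gives $g_1g_1^{\mathrm T}\preceq2\binom{s+j}j\mathbb E[vv^{\mathrm T}]$. The geometric series gives $\|g_2\|\le C((1+\rho)/2)^j$. Conclude with $\widetilde\theta\widetilde\theta^{\mathrm T}\preceq2g_1g_1^{\mathrm T}+2\|g_2\|^2I$. ∎

### A.2 From Probes to Accuracy

**Lemma A.3.** *Condition on the pilot halves. Suppose that the probes of machine $k$ have norm at most one and second moment matrix $Q_k$. Let $\mathcal T$ be a set of vectors with $\|\theta\|^2\le\kappa$ and $\theta\theta^{\mathrm T}\preceq\Gamma Q_k$ for all $\theta\in\mathcal T$ and $k\ge1$. With probability at least $1-1/(4p)$,*

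$$\sup_{\theta\in\mathcal T}\theta^{\mathrm T}V^{-1}\theta\le\frac Cm\Big(1+\frac{\Gamma L}{r}\Big).$$

*Proof.* Put $L'=40L$. For independent vectors $w_i$ of norm at most one, let $W=\sum_iw_iw_i^{\mathrm T}$. Apply the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) to

$$(\mathbb EW+L'I)^{-1/2}(W-\mathbb EW)(\mathbb EW+L'I)^{-1/2}.$$

Its summands and its matrix variance have norm at most $1/L'$. Its norm therefore exceeds $1/2$ with probability at most $2pe^{-3L'/28}\le2p(Np)^{-4}$. Outside that event,

$$\mathbb EW\preceq2W+L'I,\qquad W\preceq2\,\mathbb EW+L'I.\tag{A.2}$$

We use (A.2) a total of $2m+1$ times.

Let $E_k$ project onto the orthogonal complement of the first $r$ probes of machine $k$. Apply (A.2) to these probes and multiply on both sides by $E_k$. This gives $rE_kQ_kE_k\preceq L'I$.

Now condition on the first $r$ probes of every machine. Let $W_k$ be the sum of $E_kvv^{\mathrm T}E_k$ over the last $r$ probes of machine $k$. By (A.2), $W_k\preceq3L'I$. Its range lies in that of $\Pi_k$, so $W_k\preceq3L'\Pi_k$. Applying (A.2) to $\sum_kW_k$ yields

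$$r\sum_{k\ge1}E_kQ_kE_k\preceq6L'V.$$

For $\theta\in\mathcal T$, the decomposition $\theta=(I-E_k)\theta+E_k\theta$ gives

$$\theta\theta^{\mathrm T}\preceq2\kappa\Pi_k+2\Gamma E_kQ_kE_k.$$

Summing over $k$ shows that $m\theta\theta^{\mathrm T}\preceq(2\kappa+12\Gamma L'/r)V$, which is the claim. ∎

**Lemma A.4.** *Let $n\ge C(p+sL)$. With probability at least $1-1/(2p)$, every $P$ satisfying (C3) with an $s$-sparse target obeys*

$$\|\widehat\theta_P-\theta_P\|^2\le Cs\log p\,\Big(\frac{\theta_P^{\mathrm T}V^{-1}\theta_P}{n}+\frac1N\Big).$$

*Proof.* First ignore clipping and rounding, and condition on the projectors. For fixed $u$ and $\theta$,

$$u^{\mathrm T}(\widehat\Sigma-\Sigma)\theta=\sum_{k=0}^mu^{\mathrm T}(\widehat\Sigma_k-\Sigma)w_k,\qquad w_k=\Pi_kV^{-1}\theta,\qquad \sum_k\|w_k\|^2=\theta^{\mathrm T}V^{-1}\theta.$$

Machine $k$ contributes $n/2$ independent terms of $\psi_1$ norm at most $C\|u\|\|w_k\|/n$. Apply (A.1) with $t=Cs\log p$. Take a union bound over pairs of supports, and over nets in the norms $\|u\|$ and $(\theta^{\mathrm T}V^{-1}\theta)^{1/2}$. With probability at least $1-1/(8p)$,

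$$|u^{\mathrm T}(\widehat\Sigma-\Sigma)\theta|\le C\|u\|\sqrt{\frac{s\log p}{n}\,\theta^{\mathrm T}V^{-1}\theta}\quad\text{for all $2s$-sparse }u,\theta.\tag{A.3}$$

Separately, (A.1) gives $\|\widehat b-b\|_\infty\le C\sqrt{\log p/N}$ with probability at least $1-1/(8p)$.

With the same probability, all matrices $\widehat\Sigma_k$ and all local means of $xy$ have norm at most $2\kappa$, so no clipping occurs. Since $V\succeq I$, rounding then changes $\widehat\Sigma$ and $\widehat b$ in norm by at most $Cm^2p(Np)^{-3}\le C/N$. This is absorbed in the bounds below.

Optimality of $\theta_P$ gives $g=b-\Sigma\theta_P\in\partial P(\theta_P)$. By (A.3), the residual of $(\theta_P,g)$ in (2.2) is at most

$$\epsilon=C\sqrt{s\log p\,\big(\theta_P^{\mathrm T}V^{-1}\theta_P/n+1/N\big)}.$$

Hence some $\widehat g\in\partial P(\widehat\theta_P)$ has residual at most $2\epsilon$.

The difference $\Delta=\widehat\theta_P-\theta_P$ is $2s$-sparse. By (A.3) and $V\succeq I$, we have $\Delta^{\mathrm T}\widehat\Sigma\Delta\ge\frac34\|\Delta\|^2$. By (C3), $\Delta^{\mathrm T}(\widehat g-g)\ge-\frac12\|\Delta\|^2$. Therefore

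$$\tfrac14\|\Delta\|^2\le\Delta^{\mathrm T}(\widehat\Sigma\Delta+\widehat g-g)\le3\epsilon\|\Delta\|.\qquad∎$$

### A.3 Proof of Theorem 4.1

By (A.1), nets and a union bound, the following hold for all $k$ with probability at least $1-1/(8p)$:

$$\begin{aligned}\|\widetilde\Sigma_k-\Sigma\|+\|\widetilde b_k-b\|&\le C\sqrt{(p+L)/n},\\ \max_{i,j}|(\widetilde\Sigma_k-\Sigma)_{ij}|+\|\widetilde b_k-b\|_\infty&\le C\sqrt{L/n}.\end{aligned}\tag{A.4}$$

On this event Lemma A.2 applies, and $\widetilde\Sigma_k\succeq I/2$.

Let $\theta=\theta_P$ be $s$-sparse, with $S$ and $\Lambda$ from Lemma A.1. Then $\|\theta\|\le\sqrt\kappa$. Let $\widetilde\theta$ be the pilot ridge fit of machine $k$ with the same $S$ and $\Lambda$. We have

$$\widetilde\theta_S-\theta_S=\big((\widetilde\Sigma_k)_{SS}+\Lambda\big)^{-1}\big[\widetilde b_k-b-(\widetilde\Sigma_k-\Sigma)\theta\big]_S,$$

so $\|\widetilde\theta-\theta\|^2\le Cs^2L/n\le CL/p$.

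Divide the fitted probes by $Cs$, so that all probes have norm at most one. This does not change their span. The coordinate probes ensure $Q_k\succeq I/(2p)$. By Lemma A.2,

$$\theta\theta^{\mathrm T}\preceq2\widetilde\theta\widetilde\theta^{\mathrm T}+2\|\widetilde\theta-\theta\|^2I\preceq C(s^2\Gamma_s+L)Q_k.$$

Lemma A.3 now gives $\theta_P^{\mathrm T}V^{-1}\theta_P\le C/m$ for all these penalties at once. Lemma A.4 completes the proof. ∎

### A.4 Proof of Theorem 4.2

Write $\theta_\lambda$ for the population Lasso. It has norm at most $\sqrt\kappa$, vanishes for $\lambda\ge\sqrt\kappa$, and is $\sqrt p$-Lipschitz in $\lambda$ by strong convexity. Apply (A.1) on a grid of mesh $1/(Np)$. With probability at least $1-1/(4p)$, (A.4) holds and, for all $k$ and $\lambda$,

$$\|e\|_\infty\le\epsilon:=C\sqrt{L/n},\qquad e:=(\widetilde\Sigma_k-\Sigma)\theta_\lambda-(\widetilde b_k-b).$$

In particular, $\widetilde\Sigma_k\succeq I/2$ and $\|\widetilde b_k\|\le2\sqrt\kappa$. Fix $k$ and drop it from the notation.

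Let $\widetilde\theta(\cdot)$ be the pilot Lasso path. Suppose that $\theta_\lambda$ has support $S$ with $|S|\le s$, and put $\Delta=\widetilde\theta(\lambda+\epsilon)-\theta_\lambda$. Let $\widetilde g$ and $g$ be the subgradients of $\|\cdot\|_1$ in the two optimality conditions. Subtracting these conditions gives

$$\Delta^{\mathrm T}\widetilde\Sigma\Delta+\lambda\Delta^{\mathrm T}(\widetilde g-g)+\epsilon\Delta^{\mathrm T}\widetilde g=-\Delta^{\mathrm T}e.$$

The second term is nonnegative, and $\Delta^{\mathrm T}\widetilde g\ge\|\Delta_{S^c}\|_1-\|\Delta_S\|_1$. Hence $\frac12\|\Delta\|^2\le2\epsilon\|\Delta_S\|_1$, so $\|\Delta\|^2\le CsL/n$.

The pilot path is continuous and piecewise linear (Efron et al., 2004), and it vanishes from $2\sqrt\kappa$ onwards. On a piece with support $J$ and sign vector $g_J$, it equals $\widetilde\Sigma_{JJ}^{-1}(\widetilde b_J-\mu g_J)$ at tuning parameter $\mu$. Thus the Lasso probe at $\mu$ is $v(\mu)=-\mu\,\widetilde\theta'(\mu)$. Its norm is at most $8\sqrt\kappa$ by Lemma A.1. For $\lambda+\epsilon\le2\sqrt\kappa$,

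$$\widetilde\theta(\lambda+\epsilon)=\int_{\lambda+\epsilon}^{2\sqrt\kappa}v(\mu)\,\frac{d\mu}{\mu}.$$

Since $\epsilon\ge1/N$, Cauchy–Schwarz gives, for every $\lambda\ge0$,

$$\widetilde\theta(\lambda+\epsilon)\widetilde\theta(\lambda+\epsilon)^{\mathrm T}\preceq\log^2(2\sqrt\kappa N)\,\mathbb E[vv^{\mathrm T}].$$

After dividing the fitted probes by $8\sqrt\kappa$, we obtain $\theta_\lambda\theta_\lambda^{\mathrm T}\preceq C(L^2+spL/n)Q_k$. Lemmas A.3 and A.4 complete the proof. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 An Information Bound

The first lemma turns a family of submodels, each with a large coefficient on a coordinate of its own, into a communication bound.

**Lemma B.1.** *Let $\Sigma_1$ have dimension at most $p/2$ and spectrum in $[1+\eta,\kappa-\eta]$, where $0<\eta\le1$, and let $\|b_1\|\le1/2$. Let $\mathcal L$ be a set of $D$ coordinates, and let $1\le t\le p/2$ be an integer. Suppose that each $\ell\in\mathcal L$ has a set $S_\ell$ with*

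$$S_\ell\cap\mathcal L=\{\ell\},\qquad|S_\ell|+t\le s,\qquad a_\ell:=\Big[\big((\Sigma_1)_{S_\ell S_\ell}\big)^{-1}(b_1)_{S_\ell}\Big]_\ell\ge a>0.$$

*Then, under the hypotheses of Theorem 4.3,*

$$\delta^2\ge\frac{c\,t\,a^2}{n/\eta^2+NB/(Dp)}.$$

*Proof. Step 1: the prior.* Let $(x_1,y)$ be centred Gaussian with covariance

$$\Omega=\begin{pmatrix}\Sigma_1&b_1\\ b_1^{\mathrm T}&1\end{pmatrix}\succeq\tfrac12I.$$

Let $w\in\mathbb R^D$ consist of the coordinates of $\Omega^{-1}(x_1,y)$ indexed by $\mathcal L$. Then $\operatorname{Cov}(w)\preceq2I$. Moreover, $w_\ell$ has covariance one with $x_{1,\ell}$, and zero with $y$ and every other coordinate of $x_1$.

Define the remaining $q\ge p/2$ covariates by

$$x_2=A^{\mathrm T}w+\sqrt\sigma\,\xi,$$

where $\xi$ is an independent standard Gaussian vector. The unknown matrix $A\in\mathbb R^{D\times q}$ has independent $\mathcal N(0,\tau^2)$ entries, with

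$$\tau^{-2}=C_1\big(n/\eta^2+NB/(Dp)\big)$$

for a large constant $C_1$.

Since $\mathbb E\|A\|\le2\tau\sqrt p$ and $p\le n$, we have $\|A\|\le\eta/50$ with probability at least $0.95$. On that event, the covariance of $(x_1,x_2)$ is within $\|A\|+2\|A\|^2\le\eta$ of $\operatorname{diag}(\Sigma_1,\sigma I)$. So (C1) holds.

*Step 2: the information about $A$.* Condition on all observations of $(x_1,y)$ and on all random seeds. These are independent of $A$. The remaining data of machine $k$ are $W_kA+\sqrt\sigma\,\Xi_k$, where $W_k\in\mathbb R^{n\times D}$ is known and $\Xi_k$ is standard Gaussian. Their score for $A$ is $U_k=W_k^{\mathrm T}\Xi_k/\sqrt\sigma$.

Let $Y$ consist of the master's data and the transcript. At a fixed $A$, its score is

$$U_0+\sum_{k\ge1}\mathbb E[U_k\mid Y].$$

Given the master's data, the local inputs that produce a given transcript form a product set. The $U_k$ are therefore conditionally independent given $Y$. They are also independent and centred, so the terms of the score are orthogonal.

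For a standard Gaussian vector $\Xi$ and an event $E$, Jensen's inequality applied to $e^{u^{\mathrm T}\Xi}$ gives $\|\mathbb E[\Xi\mid E]\|^2\le2\log(1/\mathbb P(E))$. Given the master's data, there are at most $2^{mB}$ transcripts. Applying the inequality to $(\Xi_1,\dots,\Xi_m)$ and averaging gives

$$\sum_{k\ge1}\mathbb E\big\|\mathbb E[\Xi_k\mid Y]\big\|_F^2\le2mB.$$

The trace of the Fisher information of $Y$ is thus at most $q\|W_0\|_F^2+2mB\max_k\|W_k\|^2$.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\operatorname{Ent}(f)\le\frac{\tau^2}2\mathbb E[\|\nabla f\|^2/f]$ under our prior. Apply it to the likelihood of each value of $Y$ and integrate over that value. This bounds the mutual information between $A$ and $Y$ by $\tau^2/2$ times the mean trace of the Fisher information.

Now average over the conditioning. We have $\mathbb E\|W_0\|_F^2\le2nD$, and Gaussian concentration gives $\mathbb E\max_k\|W_k\|^2\le C(n+D+\log m)\le Cn$. If $\mathcal V$ denotes everything known to the master, then, for large $C_1$,

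$$\mathrm I(A;\mathcal V)\le C\tau^2(nDq+NB)\le Dq/2.$$

*Step 3: a block that the master cannot estimate.* Each row of $A$ contains at least $q/(2t)$ disjoint blocks of length $t$. All these blocks are independent, so some block $A_{\ell J}$ has $\mathrm I(A_{\ell J};\mathcal V)\le t$.

By Anderson's inequality and the chi-squared Chernoff bound, every ball of radius $0.01\tau\sqrt t$ has prior probability at most $(0.01\sqrt e)^t\le e^{-4t}$. By Fano's inequality, the master cannot estimate $A_{\ell J}$ within that radius with probability above

$$\frac{t+\log2}{4t}<\frac12.\tag{B.1}$$

*Step 4: a submodel that reveals this block.* Let $S=S_\ell\cup J$, where $J$ indexes coordinates of $x_2$. Among the coordinates in $S_\ell$, only $\ell$ is correlated with $x_2$, and $y$ is uncorrelated with $x_2$. Block inversion gives

$$(\theta^S)_J=-a_\ell H^{-1}A_{\ell J},\qquad H=\operatorname{Cov}(x_{2,J}\mid x_{1,S_\ell}),$$

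with $A_{\ell J}$ read as a column. Here $\sigma I\preceq H\preceq(\sigma+2\|A\|^2)I$. Thus $-\sigma/a_\ell$ times the protocol's estimate of $(\theta^S)_J$ is, when the protocol succeeds, within

$$\sigma\delta/a+2\|A\|^2\|A_{\ell J}\|$$

of $A_{\ell J}$.

By Markov's inequality, $\|A_{\ell J}\|\le5\tau\sqrt t$ with probability at least $0.96$. So with probability at least $0.75-0.05-0.04>1/2$, the error is at most $\sigma\delta/a+0.004\tau\sqrt t$. By (B.1), this forces $\sigma\delta/a\ge0.006\tau\sqrt t$, which is the claim. ∎

### B.2 A Design That Attains the Kantorovich Constant

**Lemma B.2.** *Index coordinates by the vertices of the complete $d$-ary tree of depth $h$, and let $S_\ell$ be the path from the root to the leaf $\ell$. There are $\Sigma_1$ and $b_1$ with $I\preceq\Sigma_1\preceq\kappa I$ and $\|b_1\|\le1/2$ such that every leaf coefficient satisfies*

$$a_\ell\ge\frac\rho4\Big(\frac{K_d}{d}\Big)^{h/2}.$$

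*Proof.* Let $T$ map the basis vector of each vertex to $d^{-1/2}$ times the sum of those of its children, and map leaves to zero. Then $T$ is a partial isometry, and $E=I-TT^{\mathrm T}$ is an orthogonal projector with $ET=0$. The projector $E$ preserves the levels of the tree. Its diagonal entries are $1$ at the root and $1-1/d$ elsewhere.

Put $\gamma=2\sqrt\kappa/(\kappa+1)$, so that $1-\gamma^2=\rho^2$ and $\gamma+\rho\sqrt\kappa=\sqrt\kappa$. Define

$$F=(I-\gamma T)^{-1}(I-\sqrt\kappa\,T),\qquad\Sigma_1=I+\rho FEF^{\mathrm T},\qquad b_1=\frac\rho2(I-\gamma T)^{-1}e_{\mathrm{root}}.$$

*Norm bounds.* The vectors $T^ie_{\mathrm{root}}$, $0\le i\le h$, are orthonormal. Hence $\|b_1\|^2\le\rho^2/(4(1-\gamma^2))=1/4$.

The matrix $(T^{\mathrm T})^iT^i$ projects onto levels $0,\dots,h-i$, so it commutes with $E$. Together with $ET=0$, this shows that the contractions $T^iE$ have mutually orthogonal ranges. Since $F=I-\rho\sqrt\kappa\sum_{i\ge1}\gamma^{i-1}T^i$,

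$$\|FE\|^2\le1+\frac{\kappa\rho^2}{1-\gamma^2}=1+\kappa.$$

Therefore $I\preceq\Sigma_1\preceq(1+\rho(1+\kappa))I=\kappa I$.

*Restriction to a path.* Number the vertices of $S_\ell$ by $0,\dots,h$. Their span is invariant under $T^{\mathrm T}$. The compression $T_0$ of $T$ to this span is $d^{-1/2}$ times the lower shift, and the compression $E_0$ of $E$ is diagonal. With $U=I-\gamma T_0$, it follows that

$$(\Sigma_1)_{S_\ell S_\ell}=U^{-1}HU^{-\mathrm T},\qquad(b_1)_{S_\ell}=\frac\rho2U^{-1}e_0,$$

where

$$H=UU^{\mathrm T}+\rho(I-\sqrt\kappa\,T_0)E_0(I-\sqrt\kappa\,T_0)^{\mathrm T}.$$

Since $Ue_h=e_h$, we obtain $a_\ell=\frac\rho2(H^{-1})_{h0}$.

The matrix $H$ is tridiagonal and positive definite. We have $H_{00}=1+\rho\le2$ and, for $i\ge1$,

$$-H_{i,i-1}=\frac{\gamma+\rho\sqrt\kappa\,(E_0)_{i-1,i-1}}{\sqrt d}\ge\Big(1-\frac1d\Big)\sqrt{\frac\kappa d},$$

$$H_{ii}\le1+\rho+\frac{\gamma^2+\rho\kappa}{d}\le(1+\rho)\Big(1+\frac\kappa d\Big).$$

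The last step uses $\gamma^2+\rho\kappa\le\sqrt\kappa(\gamma+\rho\sqrt\kappa)=\kappa$. Cramer's rule and Hadamard's inequality $\det H\le\prod_iH_{ii}$ give

$$(H^{-1})_{h0}=\frac{\prod_{i=1}^h(-H_{i,i-1})}{\det H}\ge\frac12\left(\frac{\sqrt{\kappa/d}}{1+\rho}\cdot\frac{d-1}{d+\kappa}\right)^h.$$

The lemma follows because $\kappa/(1+\rho)^2=K$. ∎

### B.3 Proof of Theorem 4.3

*Part 1.* Put $\eta=\rho/(4h)$ and $\kappa'=(\kappa-\eta)/(1+\eta)$. Then

$$\kappa'\ge\kappa(1-2\eta)\ge\kappa(1-\rho/2)>1.$$

Apply Lemma B.2 with $\kappa'$ in place of $\kappa$, and multiply the resulting matrix by $1+\eta$. Its spectrum lies in $[1+\eta,\kappa-\eta]$, and its dimension is at most $2d^h\le p/2$.

The ratio $K_d/\kappa$ decreases in $\kappa$. Passing to $\kappa'$ therefore multiplies $K_d^{\,h}$ by at least $(1-2\eta)^h\ge1/2$. Hence every leaf has $a_\ell^2\ge cK_d^{\,h}/d^h$. Lemma B.1, with $\mathcal L$ the set of leaves, $D=d^h$ and $t=1$, gives (4.2).

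*Part 2.* Let $d\ge2$ be the largest power of two with $d^h\le p/8$, so that $d^h\ge p/(8\cdot2^h)$. Let $\mathsf H$ be the Sylvester Hadamard matrix of order $d$. Each of its columns has at least $d/2$ entries equal to $+1$.

Take one coordinate for each vertex of the $d$-ary tree of depth $h$. Give each internal vertex $d$ further coordinates, called its ports. The dimension is at most $4d^h\le p/2$. Define a linear map $T$ as follows.

- An internal vertex is mapped to $d^{-1/2}$ times the sum of its ports.
- Its $i$-th port is mapped to $d^{-1/2}\sum_j\mathsf H_{ij}\,e_{\text{child }j}$.
- Leaves are mapped to zero.

The nonzero columns of $T$ are orthonormal, so $\|T\|\le1$. Set

$$\Sigma_1=\sigma\Big(I-\frac\rho4(T+T^{\mathrm T})\Big),\qquad b_1=\frac12e_{\mathrm{root}}.$$

The spectral condition of Lemma B.1 holds with $\eta=\min\{1,(\kappa-1)/4\}$.

Let $S_\ell$ contain the vertices on the path to the leaf $\ell$. Whenever this path moves from a vertex to its $j$-th child, also include the ports $i$ of that vertex with $\mathsf H_{ij}=+1$. Then $|S_\ell|\le h(d+1)+1\le2hd\le s/2$.

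On $S_\ell$, all entries of $T+T^{\mathrm T}$ are nonnegative, and so are all terms of the Neumann series of the restricted inverse. Keeping only the walks of length $2h$ from the root to $\ell$ gives

$$a_\ell\ge\frac1{2\sigma}\Big(\frac\rho4\Big)^{2h}2^{-h}.$$

Lemma B.1, with $D=d^h$ and $t=\lfloor s/2\rfloor$, gives (4.3). ∎

### B.4 Proof of Corollary 4.1

Here $L=O(\log p)$. Substituting $\delta^2=C_0^2s\log p/N$ in (4.2) and (4.3) gives, respectively,

$$\frac{B^*}{p}\ge\frac{cK_d^{\,h}}{s\log p}-\frac{h^2d^h}{m},\qquad\frac{B^*}{p^2}\ge\frac{c^h}{\log p}-\frac1m.\tag{B.2}$$

*Case $s=o(\log p)$.* Theorem 4.1 and $\Gamma_s\le K^s$ give the upper bound. For the lower bound, take $h=s-2$ in the first inequality of (B.2), and let $d\to\infty$ so slowly that $d^s=p^{o(1)}$. Then $K_d\to K$, and the subtracted term is negligible.

*Case $s\asymp\log p$.* Take $j=\lceil\nu\log p\rceil$ in the definition of $\Gamma_s$, with $\nu>0$ a small constant. For large $p$,

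$$\binom{s+j}{j}\le\big(e(1+s/j)\big)^j\le\sqrt p.$$

So $\Gamma_s\le p^{1-\beta'}$ for some $\beta'>0$, and Theorem 4.1 gives the upper bound. For the lower bound, fix $d$ with $K_d>1$. Take $h=\lfloor\nu\log p\rfloor$ in the first inequality of (B.2), with $\nu$ so small that $h\le s-2$ and $d^h\le p^{\varepsilon/2}$.

*Case $s/\log p\to\infty$.* Sending the whole matrices $\widehat\Sigma_k$ costs $Cp^2L$ bits and gives $V=(m+1)I$. Lemma A.4 then yields (4.1), with $C_0$ taken large enough to cover this case. For the lower bound, $h=\lceil\nu\log p\rceil$ is eventually admissible in (4.3) for every small fixed $\nu>0$. The second inequality of (B.2) gives $B^*\ge p^{2-C\nu}$, and $\nu$ is arbitrary.

All upper bounds use one round, and all lower bounds use only submodels. This proves the last assertion. ∎
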